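# A Short Proof of the Iteration Bound for the Excessive Gap Basic Procedure in Chubanov's Method

Claude

*Autonomous unpublished manuscript*

Wei and Roos [12] showed that a basic procedure for Chubanov's method, built on Nesterov's excessive gap technique, stops within $2n\sqrt n$ iterations of $O(n^2)$ arithmetic operations each. For a rational system with $n$ variables and bit size $L$, this gives $O(n^{4.5}L)$ operations in total. We give a short, self-contained proof of these bounds. The convergence analysis is a four-line expansion of a square. The cut criterion, which [12] quotes from another paper, follows from the Cauchy–Schwarz inequality. We treat the procedure that the proofs in [12] analyze, which requires correcting two slips in the printed pseudocode.

**Keywords:** *Linear homogeneous systems, Chubanov's method, Smooth perceptron, Iteration bound.*

## 1. Introduction

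Let $A$ be a rational $m\times n$ matrix of rank $m$ and bit size $L$. We leave aside the trivial case $n=1$. Our subject is the problem

$$\text{find } x\in\mathbb R^n \text{ such that } Ax=0,\quad x>0. \tag{1}$$

Chubanov's method [1] works with the polytope

$$K_A=\{x: Ax=0,\ 0\le x\le \mathbf 1\},$$

where $\mathbf 1$ is the all-one vector. It repeatedly calls a Basic Procedure (BP), which ends in one of three ways:

- case 1: it solves (1);
- case 2: it certifies that (1) has no solution;
- case 0: it finds a *cut*, that is, an inequality $x_j\le\frac12$ valid on $K_A$.

After a cut, column $j$ of the matrix is halved and the BP is called again. After $O(nL)$ calls the problem is decided. Throughout, time means the number of arithmetic operations and comparisons.

The BPs in [1, 8] take $O(n^3)$ iterations of $O(n)$ time each. Soheili and Peña [9] derived their smooth perceptron from Nesterov's excessive gap technique [4], and in [6] they used it as a BP with $O(n\sqrt n)$ iterations. Wei and Roos [12] combined this recursion with the sharper cuts of Roos [8]. Their main result is a bound of $2n\sqrt n$ iterations of $O(n^2)$ time each, and hence $O(n^{4.5}L)$ time overall.

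Their proof has two substantial parts. The first is an induction that preserves the excessive gap inequality between two objective functions, as in [6, 7, 9]. It splits the smoothed objective into two terms, estimates them around an auxiliary point, and recombines them. Wang et al. [11] gave another analysis, for the entropy version of the recursion. They identify it with a game between two online learners and add the learners' regret bounds. The second part is the fact that a point of the simplex with a small projection on the null space yields a cut of Roos's type. For this, [12] refers to the appendix of [13], and reports a gap in the earlier proof in [8].

We give a few lines for each part. For the first, we drop the quadratic term of the smoothed objective. The weaker inequality that remains follows by expanding one square, as in Novikoff's analysis of the ordinary perceptron [5], and it still gives the constant $2$. For the second, we add up the inequalities which say that there is no cut. The algorithm, the cut and the bounds belong to the authors cited above. The device of following the minimum of a strongly convex model is also standard [4, 10]. Our contribution is the proofs of Lemmas 2.1 and 3.1. We know the appendix of [13] only from its description in [12].

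Section 2 proves the cut criterion and states the BP, including the two corrections to its pseudocode. Section 3 proves the iteration bound. Section 4 supplies the standard arguments that turn it into a time bound.

## 2. Preliminaries

Let $P=P_A=I-A^T(AA^T)^{-1}A$ be the orthogonal projection onto the null space of $A$. We write

$$\Delta=\{y\in\mathbb R^n: y\ge0,\ \mathbf 1^Ty=1\},\qquad \bar u=\mathbf 1/n,$$

and we split each $y\in\Delta$ as

$$y=z+v,\qquad z=Py.$$

If $z>0$, then $z$ solves (1). Moreover, $v^Tx=0$ whenever $Ax=0$. Hence (1) is infeasible if $0\ne v\ge0$. For $x\in K_A$ and $v_j\neq0$, the same equation gives the bound of Roos [8]:

$$x_j=\sum_{i\ne j}\frac{v_i}{-v_j}\,x_i\ \le\ \sum_{i}\Big(\frac{v_i}{-v_j}\Big)^+=:\sigma_j(y), \tag{2}$$

where $t^+=\max(t,0)$. Put $\sigma_j(y)=\infty$ if $v_j=0$, and $\sigma(y)=\min_j\sigma_j(y)$. Thus $y$ yields a cut if $\sigma(y)\le\frac12$.

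**Lemma 2.1.** If $y\in\Delta$ and $n^3\|Py\|^2\le1$, then $\sigma(y)\le\frac12$.

**Proof.** Let $S=\{i:v_i>0\}$ and $p=|S|$. We have $p\ge1$, because $\mathbf 1^Tv\ge1-\sqrt n\,\|z\|>0$. Suppose that $\sigma(y)>\frac12$. Then, by (2),

$$v_j+2\sum_{i\notin S}v_i<0\qquad\text{for each } j\in S.$$

The sum of these $p$ inequalities is $c^Tv<0$, where $c_i=1$ for $i\in S$ and $c_i=2p$ otherwise. In particular $p\le n-1$, and so

$$\|c\|^2=p\,\big(1+4p(n-p)\big)\le(n-1)(1+n^2)<n^3 .$$

Since $c\ge\mathbf 1$, we obtain $1\le c^Ty<c^Tz\le\|c\|\,\|z\|\le1$, a contradiction. ∎

For $\mu>0$ and $u\in\Delta$, define

$$y_\mu(u)=\operatorname*{argmin}_{w\in\Delta}\Big\{w^TPu+\frac\mu2\|w-\bar u\|^2\Big\}. \tag{3}$$

The BP reads as follows. An iteration is one execution of lines 5–10.

---

**Algorithm 1:** Excessive Gap BP

1. $k=0$; $\ u_0=\bar u$; $\ \mu_0=2$; $\ y_0=w_0=y_{\mu_0}(u_0)$
2. **while** $\sigma(y_k)>\frac12$ **and** $\sigma(u_k)>\frac12$ **do**
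3. $\quad$ **if** $Py_k>0$ or $Pu_k>0$, **return** that vector (case 1)
4. $\quad$ **if** $0\ne y_k-Py_k\ge0$, **return** that vector (case 2)
5. $\quad\theta_k=2/(k+3)$
6. $\quad u_{k+1}=(1-\theta_k)u_k+\theta_k\big((1-\theta_k)y_k+\theta_kw_k\big)$
7. $\quad\mu_{k+1}=(1-\theta_k)\mu_k$
8. $\quad w_{k+1}=y_{\mu_{k+1}}(u_{k+1})$
9. $\quad y_{k+1}=(1-\theta_k)y_k+\theta_kw_{k+1}$
10. $\quad k=k+1$
11. **return** a nonempty set $J\subseteq\{j:\sigma_j(y_k)\le\frac12\text{ or }\sigma_j(u_k)\le\frac12\}$ (case 0)

---

This is the procedure analyzed in [12]. The pseudocode printed there departs from its own analysis in two places.

- It has $y_{\mu_k}(y_k)$ where our line 6 has $w_k=y_{\mu_k}(u_k)$. The identity deduced from (5) and (6) in the proof of [12, Lemma 3.2] requires the latter.
- It omits the test $Pu_k>0$. The proof of [12, Lemma 3.3] explicitly assumes that the BP halts in that event.

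In both places we follow the analysis, which agrees with the smooth perceptron as stated in [7]. We claim nothing about the uncorrected listing. In line 4 we have also written out that a certificate must be nonzero, as in [12, Lemma 2.1].

## 3. Iteration Bound

The vectors $u_k$, $w_k$ and $y_k$ all lie in $\Delta$. Since $1-\theta_k=(k+1)/(k+3)$, we have

$$\mu_k=\frac4{(k+1)(k+2)},\qquad \theta_k^2\le\mu_{k+1}=(1-\theta_k)\mu_k. \tag{4}$$

By (3), $w_k$ is the minimizer over $\Delta$ of the quadratic

$$q_k(w)=2\,w^TPu_k+\mu_k\|w-\bar u\|^2 .$$

Hence $\nabla q_k(w_k)^T(w-w_k)\ge0$ for $w\in\Delta$, which is the same as

$$q_k(w_k)+\mu_k\|w-w_k\|^2\le q_k(w),\qquad w\in\Delta. \tag{5}$$

We also use $\|P(a-b)\|^2\le\|a-b\|^2$, in the expanded form

$$\|Pa\|^2+\|Pb\|^2\le2\,a^TPb+\|a-b\|^2. \tag{6}$$

**Lemma 3.1.** The iterates of Algorithm 1 satisfy $\|Py_k\|^2\le q_k(w_k)$.

**Proof.** For $k=0$, apply (6) with $a=y_0=w_0$ and $b=u_0=\bar u$, and use $\mu_0\ge1$.

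Assume the claim for $k$. Write $\theta=\theta_k$, $w=w_{k+1}$ and $\hat y=(1-\theta)y_k+\theta w_k$. By line 9,

$$\begin{aligned}
\|Py_{k+1}\|^2&=(1-\theta)^2\|Py_k\|^2+2\theta(1-\theta)\,w^TPy_k+\theta^2\|Pw\|^2\\
&\le(1-\theta)\|Py_k\|^2+\theta^2\|w-w_k\|^2+2\theta\,w^TP\hat y\\
&\le(1-\theta)\big(q_k(w_k)+\mu_k\|w-w_k\|^2\big)+2\theta\,w^TP\hat y\\
&\le(1-\theta)\,q_k(w)+2\theta\,w^TP\hat y\ =\ q_{k+1}(w).
\end{aligned}$$

The first inequality uses $(1-\theta)^2\le1-\theta$ and (6) with $a=w$, $b=w_k$. The second uses the induction hypothesis and (4), and the third is (5). The final equality holds by lines 6 and 7. ∎

**Theorem 3.2.** Algorithm 1 stops after fewer than $2n\sqrt n$ iterations.

**Proof.** Suppose that the counter reaches $k=\lceil2n\sqrt n\,\rceil-1$. If $Pu_k>0$, the algorithm stops by the test in line 2 or line 3. Otherwise $e_i^TPu_k\le0$ for some unit vector $e_i\in\Delta$. As $\|e_i-\bar u\|^2=1-\frac1n$, Lemma 3.1 and (4) give

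$$\|Py_k\|^2\le q_k(w_k)\le q_k(e_i)\le\Big(1-\frac1n\Big)\mu_k<\frac4{(k+1)^2}\le\frac1{n^3}. \tag{7}$$

By Lemma 2.1, $\sigma(y_k)\le\frac12$, so the loop ends. ∎

This completes the proof of the iteration bound. The next two remarks are not used later.

**Remark 3.3.** The same computation gives the full excessive gap inequality [12, Lemma 3.2], which in our notation is $\|Py_k\|^2+\|Pu_k\|^2\le q_k(w_k)$. For $k=0$ it follows from (6). In the induction step, the first inequality of our chain discards $\theta(1-\theta)\|Py_k\|^2+\theta^2\|Pw_k\|^2$. By line 6 and convexity, this amount is at least $\|Pu_{k+1}\|^2-(1-\theta)\|Pu_k\|^2$, which is what the stronger induction needs.

**Remark 3.4.** The constant $2$ can be lowered to $1.54$. Since $4p^2(n-p)\le\frac{16}{27}n^3$, the proof of Lemma 2.1 works with $N=n+\frac{16}{27}n^3$ in place of $n^3$. Moreover, $(1-\frac1n)N\le\frac{16}{27}n^3$. The estimate $\|Py_k\|^2\le(1-\frac1n)\mu_k$ in (7) therefore gives a cut as soon as $(k+1)^2\ge\frac{64}{27}n^3$.

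## 4. Time Complexity per Iteration

Up to an additive constant, $q_k(w)$ equals $\mu_k\|w-g\|^2$ with $g=\bar u-Pu_k/\mu_k$. So $w_k$ is the point of $\Delta$ nearest to $g$. It can be found by a classical sorting rule [2].

**Lemma 4.1.** Let $g\in\mathbb R^n$, let $s_j$ be the sum of its $j$ largest entries, and put $\tau=\max_{1\le j\le n}(s_j-1)/j$. Then $(g-\tau\mathbf 1)^+$ is the point of $\Delta$ nearest to $g$.

**Proof.** With $s_0=0$, the entries of $(g-\tau\mathbf 1)^+$ add up to $\max_{0\le j\le n}(s_j-j\tau)=1$. Hence this vector lies in $\Delta$. It is the nearest point to $g-\tau\mathbf 1$ in the nonnegative orthant, and therefore also in $\Delta$. On $\Delta$, the squared distances to $g$ and to $g-\tau\mathbf 1$ differ by a constant. ∎

An iteration, together with its stopping tests, thus consists of a fixed number of products with $P$ and vector operations, one sort, and the evaluation of (2) for two vectors. This takes $O(n^2)$ time.

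It remains to count the calls of the BP, for which we repeat the usual argument [1, 3]. The main algorithm starts from $d=\mathbf 1$ and calls the BP for $AD$, where $D=\operatorname{diag}(d)$. In case 1 it multiplies the returned vector by $D$, which gives a solution of (1). In case 2 the scaled system is infeasible, and hence so is (1). In case 0 it halves $d_j$ for each $j\in J$. It then declares (1) infeasible if some $d_j<2^{-L}$, and otherwise calls the BP again.

**Theorem 4.2.** For rational $A$ of full row rank and bit size $L$, the main algorithm with Algorithm 1 as its BP solves (1), or correctly declares it infeasible, in $O(n^{4.5}L)$ arithmetic operations and comparisons.

**Proof.** The inequality $x\le d$ holds on $K_A$ throughout. Indeed, if it holds before a call, then $D^{-1}x\in K_{AD}$, and (2) gives $x_j\le d_j/2$ for $j\in J$.

Write $a_{ij}=r_{ij}/t_{ij}$ with integers $r_{ij}$ and $t_{ij}\ge1$. Multiplying row $i$ by $\prod_jt_{ij}$ leaves $K_A$ unchanged and gives an integer row of 1-norm at most $\prod_j(|r_{ij}|+t_{ij})$. All minors of the resulting matrix are therefore at most $\prod_{i,j}(|r_{ij}|+t_{ij})\le2^L$ in absolute value. By Cramer's rule, every positive coordinate of a vertex of $K_A$ is at least $2^{-L}$. If (1) is feasible, each coordinate is positive at some vertex, so $d_j\ge2^{-L}$ for all $j$. This justifies the stopping rule.

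Every call except the last halves some $d_j$, so there are at most $nL+1$ calls. Each takes $O(n^3)$ time to form $P_{AD}$ and, by Theorem 3.2, $O(n\sqrt n\cdot n^2)$ time for its iterations. The total is $O(n^{4.5}L)$. ∎
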